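# THE MULTI-DISK ALL-PASS ALTERNATIVE VIA BERNSTEIN POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hu, Salcudean and Loewen showed that a solution of the SISO multi-disk $\mathcal H_\infty$ problem in the disk algebra obeys an alternative. Either its performance is the same at all frequencies or, provided the multipliers of the free parameter do not vanish on the circle, its value at some worst frequency is a convex combination of the disk centers. This paper gives an elementary proof, valid for all continuous data. If both possibilities fail, one Bernstein polynomial yields a better design. The argument uses only convexity, compactness and the variance of the binomial distribution. The same authors' sufficient condition for finite-horizon minimax linear-quadratic control is also derived, by the classical completion of squares.

**Key words:** $\mathcal H_\infty$ Control, Multi-Disk Problems, All-Pass Property, Bernstein Polynomials, Linear Quadratic Regulators.

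## 1. INTRODUCTION

When a design is judged by the worst of several criteria, its cost is convex but usually not differentiable. Hu, Salcudean and Loewen (1996) treated two such problems with subdifferential calculus. Both of their theorems are proved below without it, and with the same numbering.

The first theorem concerns the minimax linear-quadratic problem, which Medanic and Andjelic (1971) and Li (1990) approached by weighting the indices. It follows from weighting and the textbook completion of squares (Brockett, 1970). That argument is included for completeness and is not claimed as new.

The second and deeper theorem, the main subject here, is the all-pass alternative for the multi-disk problem. The closest earlier results are the flatness theorem of Helton and Howe (1986) for optimization over analytic functions, and the two-disk results of Holohan and Safonov (1992), obtained by duality. Dym, Helton and Merino (2001) analyze algorithms for multi-disk problems through their primal-dual equations. Whittlesey (2004) proves flatness, together with existence and uniqueness, when the optimal level set is smooth with strictly hypoconvex fibers. That hypothesis excludes the corners of an intersection of disks.

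The proof of Hu et al. represents a subgradient by a Radon measure, applies the F. and M. Riesz theorem, and then uses boundary uniqueness in $\mathcal H_1$. The proof given here constructs a competitor instead. If one frequency is inactive, the active frequencies fit into a real interval. On that interval, a Bernstein polynomial turns finitely many unrelated pointwise improvements into a single analytic one. The weights are due to Bernstein (1912), the quadratic estimate used with them is the device of Korovkin (1953), and Vitale (1979) applied them to convex set-valued functions. The last step, a small move toward the competitor, is the perturbation behind the criterion of Kolmogorov (1948). The contribution is the short proof obtained by combining these ideas.

Section 2 proves two lemmas. Section 3 treats the linear-quadratic problem and is independent of the rest. Section 4 proves the all-pass alternative, and Section 5 compares the methods.

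## 2. TWO PRELIMINARY LEMMAS

Throughout, $j^2=-1$, $\mathbb T$ is the unit circle, and $\Sigma_m$ is the set of vectors in $\mathbb R^m$ with nonnegative entries summing to one. The first lemma is a standard compactness argument, familiar from the theory of quadratic forms (Debreu, 1952).

**Lemma 1:** Let $\varphi\ge0$ and $\psi$ be continuous real functions on a compact space, with $\psi<0$ wherever $\varphi=0$. Then $\psi<L\varphi$ everywhere for some $L>0$.

*Proof:* The open sets $\{\psi<L\varphi\}$, $L=1,2,\dots$, increase and cover the space. One of them is therefore the whole space. ■

**Lemma 2:** Let $G:[0,1]\times\mathbb C\to\mathbb R$ be continuous, and convex in its second argument. Suppose that for each $t$ there is a $w$ with $G(t,w)<0$. Then there is a complex polynomial $p$ with $G(t,p(t))<0$ for all $t\in[0,1]$.

*Proof:* Finitely many of the open sets $\{t:G(t,w)<0\}$ cover $[0,1]$. Hence there are a finite set $E\subset\mathbb C$ and a $\delta>0$ such that $\min_{w\in E}G(t,w)\le-2\delta$ for all $t$. Lemma 1, applied on $[0,1]^2\times E$, gives an $L>0$ with

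$$G(t,w)-G(s,w)-\delta<L(t-s)^2,\qquad t,s\in[0,1],\ w\in E. \tag{1}$$

Fix an integer $\nu>L/(4\delta)$. For $k=0,\dots,\nu$, choose any $w_k\in E$ with $G(k/\nu,w_k)\le-2\delta$, and put

$$p(t)=\sum_{k=0}^{\nu}\pi_k(t)\,w_k,\qquad \pi_k(t)=\binom{\nu}{k}t^k(1-t)^{\nu-k}. \tag{2}$$

For $t\in[0,1]$ the $\pi_k(t)$ are binomial probabilities, under which $k/\nu$ has mean $t$ and variance $t(1-t)/\nu$. By convexity and (1),

$$G(t,p(t))\le\sum_k\pi_k(t)\,G(t,w_k)\le-\delta+L\sum_k\pi_k(t)\Big(t-\frac k\nu\Big)^2\le-\delta+\frac{L}{4\nu}<0.\quad■$$

Neighboring values $w_k$ may be far apart. The polynomial is not required to approximate any function.

## 3. MINIMAX LQ CONTROL PROBLEMS

For the system $\dot x=Ax+Bu$, $x(0)=x_0$, and controls $u\in L^2[0,t_f]$ with $t_f<\infty$, let

$$J_i(u)=\tfrac12x^T(t_f)F_ix(t_f)+\tfrac12\int_0^{t_f}\big(x^TQ_ix+u^TR_iu\big)\,dt,\qquad i=1,\dots,N.$$

Here $F_i$ and $Q_i$ are symmetric positive semidefinite, and $R_i$ is symmetric positive definite. The problem is to minimize $J=\max_iJ_i$. For $\lambda\in\Sigma_N$, the subscript $\lambda$ denotes a weighted sum, as in $R_\lambda=\sum_i\lambda_iR_i$.

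**Theorem 1** (Hu et al., 1996): Suppose that $\lambda\in\Sigma_N$ and that the matrix functions $P=P^T$ and $W_i$ on $[0,t_f]$ satisfy, with $K=R_\lambda^{-1}B^TP$,

$$\dot P+PA+A^TP+Q_\lambda-K^TR_\lambda K=0,\qquad P(t_f)=F_\lambda, \tag{3}$$

$$\dot W_i+W_i(A-BK)+(A-BK)^TW_i+Q_i+K^TR_iK=0,\qquad W_i(t_f)=F_i. \tag{4}$$

Suppose also that $x_0^TW_i(0)x_0$ does not depend on $i$. Then the control $\bar u=-K\bar x$, where $\bar x$ is the closed-loop trajectory, minimizes $J$.

*Proof:* Differentiate $x^TPx$ along any trajectory and integrate. By (3),

$$J_\lambda(u)=\tfrac12x_0^TP(0)x_0+\tfrac12\int_0^{t_f}(u+Kx)^TR_\lambda(u+Kx)\,dt,$$

so $\bar u$ minimizes $J_\lambda$. The same computation for $\bar x^TW_i\bar x$, using (4), gives $J_i(\bar u)=\frac12x_0^TW_i(0)x_0$. These numbers are all equal, so for every $u$,

$$J(u)\ge J_\lambda(u)\ge J_\lambda(\bar u)=J(\bar u).\quad■$$

## 4. THE MULTI-DISK $\mathcal H_\infty$ ALTERNATIVE

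Let $\mathcal A_0$ be the algebra of functions analytic in the open unit disk and continuous on its closure. Let $a_i,b_i$, $i=1,\dots,m$, be continuous complex functions on $\mathbb T$. This includes the stable rational data produced by the Youla parametrization. Define

$$\Phi(z,w)=\max_i|a_i(z)w-b_i(z)|^2,\qquad z\in\mathbb T,\ w\in\mathbb C.$$

The function $\Phi$ is continuous, and convex in $w$. The multi-disk problem is

$$\min_{q\in\mathcal A_0}f(q),\qquad f(q)=\max_i\|a_iq-b_i\|_\infty^2=\max_{z\in\mathbb T}\Phi(z,q(z)). \tag{5}$$

**Theorem 2:** Suppose that (5) has a solution $\hat q\in\mathcal A_0$. Let $\gamma=f(\hat q)$, and let $S=\{z\in\mathbb T:\Phi(z,\hat q(z))=\gamma\}$ be the active set. Then at least one of the following holds.

(1) $\Phi(z,\hat q(z))=\gamma$ for every $z\in\mathbb T$.

(2) There is a $z_0\in S$ such that $\hat q(z_0)$ minimizes $\Phi(z_0,\cdot)$ over $\mathbb C$. If moreover no $a_i(z_0)$ is zero, then

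$$\hat q(z_0)=\sum_{i=1}^m\beta_i\,\frac{b_i(z_0)}{a_i(z_0)}\qquad\text{for some }\beta\in\Sigma_m. \tag{6}$$

This contains Theorem 2 of Hu et al. (1996). Their version assumes in addition that the data are stable and rational and that $\gamma>0$. It asserts (6) when the $a_i$ have no zeros anywhere on $\mathbb T$.

*Proof:* Assume that alternative (1) fails, and fix $\zeta\in\mathbb T\setminus S$. Suppose, for a contradiction, that there is no $z_0\in S$ at which $\hat q(z_0)$ minimizes $\Phi(z_0,\cdot)$. Then

$$\text{for each }z\in\mathbb T\text{ there is a }w\in\mathbb C\text{ with }\Phi(z,w)<\gamma. \tag{7}$$

On $S$ this is the supposition, and off $S$ one can take $w=\hat q(z)$.

*Improvement on $S$.* For $\varepsilon>0$ put

$$\sigma(z)=\frac12+j\varepsilon\,\frac{\zeta+z}{\zeta-z},\qquad\text{so that}\qquad\sigma(\zeta e^{j\theta})=\frac12-\varepsilon\cot\frac\theta2 .$$

Thus $\sigma$ maps $\mathbb T\setminus\{\zeta\}$ homeomorphically onto $\mathbb R$. Since $S$ is compact and omits $\zeta$, we can fix $\varepsilon$ so small that $\sigma(S)\subset[0,1]$. By (7), Lemma 2 applies to $G(t,w)=\Phi(\sigma^{-1}(t),w)-\gamma$. It gives a polynomial $p$ with $\Phi(z,p(\sigma(z)))<\gamma$ on $S$.

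For $0<r<1$, the rational function $h(z)=p(\sigma(rz))$ has no pole except possibly at $\zeta/r$, so it belongs to $\mathcal A_0$. As $r\to1$ it tends to $p\circ\sigma$ uniformly on $S$. Fix $r$ so close to $1$ that $\Phi(z,h(z))<\gamma$ on $S$.

*Improvement on $\mathbb T$.* Apply Lemma 1 on $\mathbb T$ to

$$\varphi(z)=\gamma-\Phi(z,\hat q(z)),\qquad\psi(z)=\Phi(z,h(z))-\gamma,$$

obtaining $L>0$ with $\psi<L\varphi$. By convexity, the function $q=(L\hat q+h)/(L+1)\in\mathcal A_0$ satisfies

$$\Phi(z,q(z))-\gamma\le\frac{\psi(z)-L\varphi(z)}{L+1}<0,\qquad z\in\mathbb T.$$

Hence $f(q)<\gamma$, contrary to the optimality of $\hat q$. So a point $z_0$ as in alternative (2) exists.

*The convex combination.* Suppose that no $a_i(z_0)$ is zero, and put $c_i=b_i(z_0)/a_i(z_0)$. Then $\Phi(z_0,w)=\max_i|a_i(z_0)|^2|w-c_i|^2$. If $\hat q(z_0)$ lay outside the convex hull of the $c_i$, its nearest point $v$ in that hull would satisfy

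$$|\hat q(z_0)-c_i|^2\ge|\hat q(z_0)-v|^2+|v-c_i|^2>|v-c_i|^2\qquad\text{for every }i.$$

This would give $\Phi(z_0,v)<\Phi(z_0,\hat q(z_0))$, which is impossible. Therefore (6) holds. ■

The two-disk value formula of Hu et al. (1996), similar to one of Holohan and Safonov (1992), now follows by hand.

**Corollary 1:** Suppose that (5) has a solution $\hat q\in\mathcal A_0$ for which alternative (1) fails. Then

$$\gamma=\max_{z\in\mathbb T}\ \inf_{w\in\mathbb C}\Phi(z,w).$$

If also $m=2$ and $a_1,a_2$ have no zeros on $\mathbb T$, then

$$\gamma=\left\|\frac{a_1b_2-a_2b_1}{|a_1|+|a_2|}\right\|_\infty^2 .$$

*Proof:* At every $z$ we have $\inf_w\Phi(z,w)\le\Phi(z,\hat q(z))\le\gamma$, with equality throughout at $z_0$. This proves the first formula. For $m=2$ and fixed $z$, the identity

$$a_1b_2-a_2b_1=a_2(a_1w-b_1)-a_1(a_2w-b_2)$$

gives $\Phi(z,w)\ge|a_1b_2-a_2b_1|^2/(|a_1|+|a_2|)^2$. Equality holds at

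$$w=\frac{|a_1|\,b_1/a_1+|a_2|\,b_2/a_2}{|a_1|+|a_2|}.\quad■$$

**Example 1:** The second alternative cannot be omitted. Take $a_1=a_2=1$ and $b_1=-b_2=1+z$. Then $\Phi(z,w)\ge|w|^2+|1+z|^2$, so $\hat q=0$ is optimal and $\gamma=4$. Its performance $|1+z|^2$ is not constant, and (6) holds at $z_0=1$ with $\beta=(\frac12,\frac12)$.

## 5. CONCLUDING REMARKS

The dual proof of Hu et al. rests on three substantial results: the subdifferential formula for a maximum over a continuum, the F. and M. Riesz theorem, and boundary uniqueness in $\mathcal H_1$. A conventional primal proof would need two others. It would first choose the improving values continuously in the frequency, as in Michael (1956), and then approximate that choice on an arc by a theorem of Runge or Mergelyan type. Here the finite sum (2) does the work of both, and one convexity estimate verifies it. No derivative, measure, continuous selection or approximation theorem enters the proof of Theorem 2. This comparison concerns those two routes. The texts of Helton and Howe (1986) and Holohan and Safonov (1992) were not available for a line-by-line comparison.

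Up to the last step of the proof, only the continuity of $\Phi$ and its convexity in $w$ were used. Theorem 2 without (6) therefore holds for every such $\Phi$, and the same proof works for $w\in\mathbb C^d$ and $q\in\mathcal A_0^d$. As in the original theorem, the existence of a continuous optimum is assumed.
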